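# THE POLYNOMIAL NUMERICAL HULLS OF A JORDAN BLOCK: AN EXPLICIT RADIUS BOUND AND ITS RANGE OF EXACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES applied to an $n$ by $n$ Jordan block can stagnate for $k$ steps exactly when the modulus of the eigenvalue is at most $\varrho_{k,n}$, the radius of the polynomial numerical hull of degree $k$. Tichý and Liesen reduced the computation of this radius to relatively prime $k$ and $n$, which settles the cases where $k$ or $n-k$ divides $n$. For all relatively prime $k<n$ we bound $\varrho_{k,n}$ from above by the root of an explicit polynomial, and we study when the bound is exact. It is exact for $k=1$ and never for even $k$. For odd $k\ge3$ and large $n$ there is a sharp threshold: the bound is exact if $n-k\le(1-o(1))(6n/\log n)^{2/3}$, and it is not exact if $n-k\ge(1+o(1))(6n/\log n)^{2/3}$. For $k\ge n/2$ of either parity, it gives $\varrho_{k,n}^n$ with relative error $O(\varepsilon^4\log^2\varepsilon)$, where $\varepsilon=(n-k)/(n+k)$.

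**Key words.** GMRES stagnation, polynomial numerical hull, Jordan block, nonnegative trigonometric polynomials.

## 1. Introduction.

When GMRES [9] is applied to a system with matrix $A$ and initial residual $r_0$, its $k$th residual norm is the minimum of $\|p(A)r_0\|$ over polynomials of degree at most $k$ with $p(0)=1$. Ideal GMRES minimizes $\|p(A)\|$ instead. It makes no progress in $k$ steps precisely when the origin belongs to Nevanlinna's *polynomial numerical hull*

$$\mathcal H_k(A)\equiv\{z\in\mathbb C:\ |p(z)|\le\|p(A)\|\ \text{ whenever }\deg p\le k\};$$

see [2, 4, 8].

Let $J_\lambda=\lambda I+E_n$ be the $n$ by $n$ Jordan block. For $k<n$ the set $\mathcal H_k(J_\lambda)$ is a disk about $\lambda$, whose radius $\varrho_{k,n}\in(0,1)$ does not depend on $\lambda$ [1]. Some initial residual makes GMRES stagnate for $k$ steps if and only if $|\lambda|\le\varrho_{k,n}$ [2, 5]. The radius is therefore the exact stagnation threshold of $J_\lambda$.

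Tichý and Liesen [11] proved that $\varrho_{k,n}^n$ depends only on $k/n$; see also [12]. This transfers the known results for the degrees $1$ and $n-1$ to all cases where $k$ or $n-k$ divides $n$. To our knowledge, the radius has not been determined in other cases. For prime $n$, this leaves all degrees $1<k<n-1$ open.

In this paper we ask how far these formulas can be extended. For relatively prime $k$ and $n$ we construct an explicit upper bound $\sigma_{k,n}$ on $\varrho_{k,n}$. It equals the radius for $k=1$, and it is strictly larger for even $k$. For odd $k\ge3$ and $n\to\infty$, we prove that it equals the radius while $n-k$ is below

$$M_n\equiv(6n/\log n)^{2/3},\tag{1.1}$$

and that it does not beyond $M_n$. Both statements hold up to a factor $1+o(1)$ in the threshold. For a large prime $n$, this determines about $M_n/2$ further radii. We also bound the error for all $k\ge n/2$.

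Section 2 recalls the known radii and gives a positivity criterion. The bound is derived in Section 3. Section 4 treats $k$ close to $n$, Section 5 proves the threshold theorem, and Section 6 describes what remains open.

## 2. Known radii and a positivity criterion.

By [11, Theorem 4.3],

$$\varrho_{k,n}=\varrho_{k/d,\,n/d}^{1/d},\qquad d=\gcd(k,n).\tag{2.1}$$

Together with the classical value $\varrho_{1,p}=\cos\frac{\pi}{p+1}$, this yields

$$\varrho_{k,pk}^{\,k}=\cos\tfrac{\pi}{p+1},\qquad p\ge2.\tag{2.2}$$

Faber, Greenbaum, and Marshall [1] characterize $\varrho_{n-1,n}$ through a problem that goes back to Schur and Szegő [10]. For even $n$ it is the positive root of $2r^n+r=1$.

In view of (2.1), **we assume from now on that $k<n$ are relatively prime**, and we write

$$m\equiv n-k,\quad N\equiv n+k,\quad \nu\equiv N/2,\quad \varepsilon\equiv m/N,\quad \delta\equiv2\pi/N.$$

The letter $C$ denotes positive absolute constants.

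Let $\mathcal T$ be the space of real-valued functions $\sum_{l=0}^m c_le^{i(l-m/2)\theta}$. It has real dimension $m+1$, and a nonzero element has at most $m$ zeros modulo $2\pi$. For $X\in\mathcal T$ and $a>0$ we have the classical inequalities of Bernstein and Szegő,

$$(X')^2+(m/2)^2X^2\le(m/2)^2\|X\|_\infty^2,\qquad |X(ia)|\le e^{ma/2}\|X\|_\infty.\tag{2.3}$$

Taylor's theorem shows that a nonnegative trigonometric polynomial $R$ satisfies

$$(R')^2\le2R\,\|R''\|_\infty.\tag{2.4}$$

With $z=e^{i\theta}$, the Poisson kernel is

$$P_r=\sum_{j\in\mathbb Z}r^{|j|}z^j=\frac{(1-r^2)z}{(1-rz)(z-r)}.$$

We call an even real trigonometric polynomial *$r$-admissible* if its degree is less than $n$ and its $j$th Fourier coefficient is $r^{|j|}$ for $|j|\le k$.

**LEMMA 2.1.** *Let $r=e^{-a}$ with $a>0$. The $r$-admissible polynomials are exactly the products $P_rR$, where*

$$R=1+X\sin\nu\theta+U\cos\nu\theta,\qquad iX(ia)=U(ia)=-e^{-\nu a},\tag{2.5}$$

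*with $X\in\mathcal T$ odd and $U\in\mathcal T$ even. Moreover, $r\le\varrho_{k,n}$ if and only if some such $R$ is nonnegative on $\mathbb R$.*

*Proof.* The formula $f(e^{i\theta})=\frac12e^{i\nu\theta}(U-iX)$ identifies the pairs $(X,U)$ with the real polynomials $f$ whose exponents lie in $[k,n]$. It turns (2.5) into

$$R=1+f(z)+f(1/z),\qquad f(r)=0,\qquad f(1/r)=-1.$$

For such $f$, the function $R$ vanishes at $z=r^{\pm1}$, so $P_rR$ is a trigonometric polynomial of degree less than $n$. Also, $P_rf$ is analytic in the closed unit disk and is $O(z^{k+1})$. Hence $P_rR$ is $r$-admissible.

Conversely, let $T=\sum t_jz^j$ be $r$-admissible. Then $T=P_r+q(z)+q(1/z)$, where

$$q(z)=\sum_{k<j<n}(t_j-r^j)z^j-\frac{r^nz^n}{1-rz},$$

and $f=q/P_r$ has the required properties.

Finally, $r\in\mathcal H_k(E_n)$ means that the unital functional $p(E_n)\mapsto p(r)$, $\deg p\le k$, has norm one. By the Hahn–Banach theorem, this holds if and only if $\operatorname{tr}(HE_n^j)=r^j$, $0\le j\le k$, for some positive semidefinite $H$; cf. [4]. By the Fejér–Riesz theorem, the sequences $\operatorname{tr}(HE_n^j)$ with $H\succeq0$ are exactly the coefficient sequences of nonnegative trigonometric polynomials of degree less than $n$. Taking the even part completes the proof. □

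In particular, $\varrho_{k,n}$ is nondecreasing in $n$; the lemma does not use that $k$ and $n$ are relatively prime.

## 3. An explicit upper bound for all degrees.

We will test the nonnegativity of $R$ on the grid

$$\Lambda\equiv\{\theta\in\mathbb R:\cos\nu\theta=0\}.$$

Its spacing is $\delta$, and $s(\theta)\equiv\sin\nu\theta$ alternates between $1$ and $-1$ on it. We leave out $k$ pairs of neighboring points, as in Gale's evenness condition [3], and place these pairs next to the multiples of $2\pi/k$. This placement is borrowed from the work of Ivanov, Gorbachev, and Rudomazina on the discrete Fejér problem [6, 7].

Choose an odd integer $h$ such that $hk\equiv1$ modulo $2N$ if $k$ is odd, and modulo $N$ if $k$ is even. Put $\alpha\equiv\pi h/N$ and

$$\xi_y\equiv\begin{cases}y\alpha,& k\text{ and }y\text{ odd},\\ \pi+y\alpha,& k\text{ and }y\text{ even}.\end{cases}$$

As $y$ runs through the residues modulo $2N$ with the parity of $k$, the point $\xi_y$ runs through $\Lambda$ modulo $2\pi$. Modulo $2\pi$ we have

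$$\xi_{-y}=-\xi_y,\qquad \xi_{y+2k}=\xi_y+\delta,\qquad k\xi_y=\pi y/N.\tag{3.1}$$

The points with $-2k<y\le2k$ are called *free*. They form $k$ pairs $\{\xi_y,\xi_y+\delta\}$, $-2k<y\le0$, one of which is $\{-\delta/2,\delta/2\}$. The other $m$ points are the *nodes* $0<\theta_1<\dots<\theta_m<2\pi$. Since only pairs have been removed, $s(\theta_j)=(-1)^j$.

Let $Z$ consist of the nodes and their negatives, modulo $2\pi$. It has $m$ points for odd $k$ and $m+1$ points for even $k$. On $\Lambda$ we have $\cos k\theta=s(\theta)\sin(m\theta/2)$, so (3.1) gives

$$Z=\{\xi\in\Lambda:\ s(\xi)\sin(m\xi/2)\le-\cos\pi\varepsilon\}.\tag{3.2}$$

Define

$$W_0(\theta)\equiv\prod_{j=1}^m2\sin\frac{\theta_j-\theta}2,\qquad Q(\theta)\equiv\prod_{\xi\text{ free}}2\sin\frac{\theta-\xi}2.$$

Two nodes $\theta_j$ and $2\pi-\theta_j$ contribute the factor $2(\cos\theta-\cos\theta_j)$ to $W_0$, and at most one node has no such partner. Hence $\operatorname{Re}W_0(ia)>0$ for $a>0$. For odd $k$, the function $W_0$ is even, with highest term $2\cos(m\theta/2)$.

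**LEMMA 3.1.** *There is a unique odd $V\in\mathcal T$ with $1+sV=0$ on $Z$. Its highest term is $\beta\sin(m\theta/2)$ with $\beta>0$. The function $v(a)\equiv-iV(ia)$ is increasing and convex for $a\ge0$, and $v(0)=0$. For each $a>0$ there are weights $\mu_j>0$ with sum $v(a)$ such that*

$$iX(ia)=\sum_{j=1}^m\mu_j\,s(\theta_j)X(\theta_j)\qquad\text{for all odd }X\in\mathcal T.\tag{3.3}$$

*Proof.* Interpolation on $Z$ is solvable in $\mathcal T$, and the odd part of a solution is again a solution. For even $k$ the solution is unique. For odd $k$, two solutions differ by a multiple of the even function $W_0$. So $V$ is unique in both cases.

For $X\in\mathcal T$, the partial fraction expansion

$$\frac{X(\theta)}{W_0(\theta)}=\text{const}+\sum_{j=1}^m\frac{X(\theta_j)}{2W_0'(\theta_j)}\cot\frac{\theta-\theta_j}2$$

has a real constant. At $\theta=ia$, the imaginary part of the $j$th cotangent is $-P_r(\theta_j)$, where $r=e^{-a}$. The sign of $W_0'(\theta_j)$ is $s(\theta_j)$. Taking imaginary parts therefore gives (3.3) with

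$$\mu_j=\frac{P_r(\theta_j)}{2|W_0'(\theta_j)|\operatorname{Re}(1/W_0(ia))}>0.$$

The choice $X=V$ shows that $v(a)=\sum\mu_j>0$.

The values of $V$ alternate in sign at $\theta_1,\dots,\theta_m,\theta_1+2\pi$. So $V$ has $m$ simple real zeros per period, symmetric about the zero at the origin. Thus $v(a)$ is a positive multiple of a product of $\sinh(a/2)$, factors $\cosh a-\cos t$ with real $t$, and possibly $\cosh(a/2)$. The remaining assertions follow. □

Let $a_*$ be the unique positive solution of $v(a)=e^{-\nu a}$. Put

$$W\equiv\tfrac\beta2W_0,\qquad R_0\equiv1+V\sin\nu\theta+\nu^{-1}V'\cos\nu\theta.$$

Comparing zeros and highest terms gives

$$WQ=\pm\beta\cos\nu\theta.\tag{3.4}$$

For odd $k$ we also define

$$R_*\equiv R_0-cW\cos\nu\theta,\qquad c\equiv\frac{v(a_*)+v'(a_*)/\nu}{W(ia_*)}>0.\tag{3.5}$$

**THEOREM 3.2.** *Let $k<n$ be relatively prime. Put $\zeta=0$ for odd $k$ and $\zeta=\pi+\alpha$ for even $k$. The polynomial*

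$$D(r)\equiv1+2\sum_{j=1}^k(-r)^j\cos(j\zeta)\prod_{l=1}^j\frac{\sin((k+1-l)\alpha)}{\sin((k+l)\alpha)}\tag{3.6}$$

*has exactly one root $\sigma_{k,n}$ in $(0,1)$, namely $e^{-a_*}$, and*

$$\varrho_{k,n}\le\sigma_{k,n}.$$

*For even $k$ the inequality is strict. For odd $k$, equality holds if and only if $R_*\ge0$ on $\mathbb R$.*

*Proof.* The free points are $\zeta+y\alpha$ with $y$ odd and $|y|<2k$. By the Gaussian binomial theorem, $Q$ is a nonzero multiple of

$$1+2\sum_{j=1}^k(-1)^jb_j\cos j(\theta-\zeta),$$

where $b_j$ is the product in (3.6).

Given $r=e^{-a}$, choose $R$ as in (2.5) with $X=\kappa V$, where $\kappa=e^{-\nu a}/v(a)$. By Lemma 2.1, the mean of $QP_rR$ over a period is a nonzero multiple of $D(r)$. Since $QP_rR$ has degree less than $N$, this mean equals its mean over $\Lambda$, which is

$$\frac{1-\kappa}{N}\sum_{j=1}^mQ(\theta_j)P_r(\theta_j).$$

All the numbers $Q(\theta_j)$ have the same sign. Hence $D(r)=0$ if and only if $a=a_*$.

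For every $R$ satisfying (2.5), formula (3.3) gives

$$\sum_{j=1}^m\mu_jR(\theta_j)=v(a)-e^{-\nu a}.$$

If $R\ge0$, then $a\ge a_*$, which proves the bound.

Suppose that $R\ge0$ and $a=a_*$. Then $R$ vanishes at the nodes, and hence on $Z$ because it is even. So $X=V$. Nonnegativity also forces $R'=s(V'-\nu U)$ to vanish on $Z$. The function $V'/\nu-U\in\mathcal T$ is not zero, because its value at $ia_*$ is $v'(a_*)/\nu+v(a_*)>0$. Thus $Z$ cannot have $m+1$ points, and $k$ is odd. It follows that $V'/\nu-U=cW$, that is, $R=R_*$. Conversely, $R_*$ satisfies (2.5) with $a=a_*$. □

For example, if $k=1$, then $D(r)=1-r/\cos\frac\pi{n+1}$, and the bound is exact. If $k=n-1$ and $n$ is even, then $V=\sin(\theta/2)$, and we recover the equation $2r^n+r=1$. If $k=n-2$ and $n$ is odd, then $V=\sin\theta/\cos(\pi/N)$, and $\sigma_{n-2,n}$ is the positive root of

$$2\cos\Big(\frac{\pi}{2n-2}\Big)r^n+r^2=1.\tag{3.7}$$

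To estimate $a_*$ in general, we insert $X=\sin(m\theta/2)$ into (3.3) and use (3.2). This gives

$$\cos(\pi\varepsilon)\,e^{-\nu a_*}\le\sinh(\varepsilon\nu a_*)\le e^{-\nu a_*}.\tag{3.8}$$

Hence $\nu a_*e^{\nu a_*}\le1/\varepsilon$ always holds, and

$$\nu a_*\sim\log(1/\varepsilon),\qquad v(a_*)\sim\varepsilon\log(1/\varepsilon)\qquad\text{as }\varepsilon\to0.\tag{3.9}$$

## 4. Results for $k$ close to $n$.

We need two lemmas. The first concerns the grid values

$$\omega(\xi)\equiv1+s(\xi)V(\xi),\qquad\omega_y\equiv\omega(\xi_y),$$

and holds for all $k$. Its positivity statement has a counterpart in [6, 7]. We prove the quantitative form needed here.

**LEMMA 4.1.** *We have $\omega\ge0$ on $\Lambda$. If $k$ is odd, then for $-2k<y<0$,*

$$\omega_y-\omega_{y-2}=2\sin\tfrac\pi N\,|W(\xi_y)|\,\chi(\xi_y),\qquad\chi(\theta)\equiv\frac{\sin((\theta-\xi_1)/2)}{\sin((\theta-\xi_1-\delta)/2)}.\tag{4.1}$$

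*Moreover, for odd $k$,*

$$\omega\ge\tan\tfrac\pi N\,|W|\ \text{ on }\Lambda,\quad\text{with equality at }\xi_*\equiv\xi_{1-2k}.\tag{4.2}$$

*Proof.* Since $h$ is odd, $s(\theta-2\alpha)=-s(\theta)$. Therefore

$$\omega_y-\omega_{y-2}=s(\xi_y)G(\xi_y),\qquad G(\theta)\equiv V(\theta)+V(\theta-2\alpha)\in\mathcal T.$$

For even $k$, the function $G$ vanishes at all nodes, so $G=\kappa W$ with a constant $\kappa$.

For odd $k$, it vanishes at all nodes other than $\xi_{2k+1}=\xi_1+\delta$. It also vanishes at $\xi_1$, because $\omega_1=\omega_{-1}$. Thus $G=\kappa W\chi$. Comparing highest coefficients and using $m\alpha=\pi-\delta$ modulo $2\pi$, we find

$$|\kappa|=|1+e^{-im\alpha}|=2\sin(\pi/N).$$

Furthermore, for $2\le l\le N-1$,

$$\chi(\xi_1+l\delta)=\frac{\sin(l\pi/N)}{\sin((l-1)\pi/N)}\ge\frac1{2\cos(\pi/N)},$$

with equality for $l=N-1$, that is, at $\xi_*$.

For either parity, $Q'$ has one sign at the left members of all free pairs. Differentiating (3.4) shows that the same is true of $sW$. Hence the differences $\omega_y-\omega_{y-2}$, $-2k<y\le0$, have one sign. Since $\omega$ is even and vanishes on $Z$, it has this sign on all of $\Lambda$.

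The frequencies of $sV$ have moduli in $[k,n]$, so the mean of $\omega$ over $\Lambda$ is $1$. The sign is therefore positive, and (4.1) follows. Finally, $\omega_y\ge\omega_y-\omega_{y-2}$, with equality for $y=1-2k$. This gives (4.2) at the left members, and by symmetry at all free points. At the nodes both sides of (4.2) vanish. □

In what follows, limits refer to arbitrary sequences of pairs $(k,n)$.

**LEMMA 4.2.** *Let $Y\in\mathcal T$ and $R=R_0-Y\cos\nu\theta$. Then*

$$R=\omega,\qquad R'=\nu sY\qquad\text{on }\Lambda.\tag{4.3}$$

*If $\varepsilon\to0$, then $\|V\|_\infty^2\le1+(\pi^2+o(1))\varepsilon^2$. If in addition $\|Y\|_\infty\to0$, the following hold.*

*(a) If $R\ge0$, then $Y^2\le(2+o(1))\,\omega$ on $\Lambda$.*

*(b) If $\min R<0$, then there is $\xi\in\Lambda$ with $\omega(\xi)\to0$ and*

$$\min R\ge\omega(\xi)-(\tfrac12+o(1))Y(\xi)^2.$$

*Proof.* The identity $R_0'=(\nu V+V''/\nu)\cos\nu\theta$ gives (4.3).

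Let $|V|$ attain its maximum at $\theta_0$. Choose $\xi\in\Lambda$ with $|\xi-\theta_0|\le\delta$ and $s(\xi)=-\operatorname{sign}V(\theta_0)$. Lemma 4.1, Taylor's theorem, and (2.3) give

$$1\ge-s(\xi)V(\xi)\ge\|V\|_\infty(1-\pi^2\varepsilon^2/2).$$

This proves the bound on $V$. By (2.3), we then have uniformly

$$R=1+V\sin\nu\theta+o(1),\qquad R'=O(\nu),\qquad R''/\nu^2=-V\sin\nu\theta+o(1).$$

Now (a) follows from (2.4).

At a negative minimum of $R$ we must have $|\sin\nu\theta|\to1$. Thus $\theta=\xi+u/\nu$ with $\xi\in\Lambda$ and $u\to0$. Between $\xi$ and $\theta$ we have $R=o(1)$ and $R''/\nu^2=1+o(1)$, so

$$R(\theta)=\omega(\xi)+s(\xi)Y(\xi)u+(\tfrac12+o(1))u^2.$$

Completing the square gives (b). □

We first use these lemmas to bound the radius from below.

**THEOREM 4.3.** *For all relatively prime $k,n$ with $n/2\le k<n$,*

$$(1-C\varepsilon^4\log^2\varepsilon)\,\sigma_{k,n}^n\le\varrho_{k,n}^n\le\sigma_{k,n}^n.$$

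*Proof.* Since $\varepsilon\le1/3$ and $C$ may be enlarged, it suffices to consider $\varepsilon\to0$. Put

$$\eta=5\varepsilon^4\log^2\varepsilon,\qquad a=a_*+\eta/\nu,\qquad\gamma=v(a)/v'(a),\qquad Y=(\gamma+1/\nu)V'.$$

Convexity of $v$ gives $\gamma\le a$. By (2.3) and (3.9), we have $\|Y\|_\infty\to0$, and on $\Lambda$,

$$Y^2\le\varepsilon^2(1+\nu a)^2\big(\|V\|_\infty^2-(1-\omega)^2\big)\le(1+o(1))\,\varepsilon^2\log^2\varepsilon\,(2\omega+\pi^2\varepsilon^2).$$

Since $\pi^2/2<5$, Lemma 4.2(b) shows that eventually

$$R=1+V\sin\nu\theta-\gamma V'\cos\nu\theta\ge-\eta.$$

Let $\kappa=e^{-\nu a}/v(a)\le e^{-\eta}$. The function $1+\kappa(R-1)$ satisfies (2.5) and is at least $1-e^{-\eta}(1+\eta)\ge0$. Hence $\varrho_{k,n}^n\ge e^{-na}\ge(1-2\eta)\sigma_{k,n}^n$. □

The next result locates the loss of exactness when $\varepsilon$ is small.

**LEMMA 4.4.** *Let $k$ be odd and let $\varepsilon\log(2m)\to0$.*

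*(a) If $\varrho_{k,n}=\sigma_{k,n}$ along the sequence, then $\limsup m\varepsilon^2\log^2\varepsilon\le1$.*

*(b) If $\limsup m\varepsilon^2\log^2\varepsilon<1$, then eventually $\varrho_{k,n}=\sigma_{k,n}$.*

*Proof.* Let $t_j=(2j-1)\pi/m$, $1\le j\le m$. Each of the disjoint intervals $[t_j-\delta,t_j+\delta]$ contains a grid point with $s=(-1)^j$. By (3.2) this point is a node. Hence $|\theta_j-t_j|\le\delta$.

If $X\in\mathcal T$ has no term $\cos(m\theta/2)$, then

$$X(\theta)=\frac1m\sum_{j=1}^mX(t_j)\sin\frac{m(\theta-t_j)}2\cot\frac{\theta-t_j}2.$$

The usual logarithmic bound on the Lebesgue constant and (2.3) give

$$\|X\|_\infty\le C\log(2m)\Big(\max_j|X(\theta_j)|+\pi\varepsilon\|X\|_\infty\Big).$$

We apply this to $V-\sin(m\theta/2)$ and to $W_0/2-\cos(m\theta/2)$, which are $O(\varepsilon)$ at the nodes. It follows that $\beta\to1$ and

$$\|V-\sin(m\theta/2)\|_\infty\to0,\qquad\|W-\cos(m\theta/2)\|_\infty\to0.\tag{4.4}$$

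By (2.3), these relations may be differentiated, with a factor $m/2$ for each derivative. Since $ma_*\to0$, they also give $W(ia_*)\to1$ and $v'(a_*)\sim m/2$. Hence (3.5) and (3.9) yield

$$c\sim\varepsilon\log(1/\varepsilon),$$

and Lemma 4.2 applies to $R_*$ with $Y=cW$.

(a) The point $\xi_*+2\delta=\xi_{2k+1}$ is a node, so $|W(\xi_*)|\sim m\delta=2\pi\varepsilon$. Lemma 4.2(a) and the equality in (4.2) give $2\pi\varepsilon c^2\le(2+o(1))\pi/N$. That is, $mc^2\le1+o(1)$.

(b) Suppose that $\min R_*<0$ along a subsequence, and take $\xi$ from Lemma 4.2(b). Since $\omega(\xi)\to0$, (4.4) shows that $\xi=\theta_j+2l\delta$ modulo $2\pi$, for some $j$ and an integer $l$ with $l\varepsilon\to0$. Consequently,

$$|W(\xi)|\le(1+o(1))\,2\pi\varepsilon|l|.$$

If $|l|\le1$, then (4.2) gives $\omega(\xi)\ge(1-o(1))W(\xi)^2/(2m)$.

If $|l|\ge2$, consider $\phi(t)=1+(-1)^jV(\theta_j+2t\delta)$. We have $\phi(0)=0$ and $\phi(\pm1)\ge0$, and $\phi''=(1+o(1))(2\pi\varepsilon)^2$ for $|t|\le|l|$. Therefore

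$$\omega(\xi)=\phi(l)\ge(\tfrac12-o(1))(2\pi\varepsilon)^2|l|(|l|-1)\ge(\tfrac14-o(1))W(\xi)^2.$$

Since $\limsup mc^2<1$ and $c\to0$, Lemma 4.2(b) eventually gives $\min R_*\ge0$ in both cases. This is a contradiction. □

## 5. The range in which the bound is exact.

It remains to exclude equality outside the range of Lemma 4.4. We treat large $k$ and fixed $k$ separately.

**LEMMA 5.1.** *If $k\ge3$ is odd and $\varrho_{k,n}=\sigma_{k,n}$, then $k\le C\varepsilon^{-15}$.*

*Proof.* Put $x=N/k=2/(1-\varepsilon)$. By Theorem 3.2, $R_*\ge0$.

*Step 1: a necessary inequality.* The function $R_*$ has mean $1$, so its Fourier coefficients have modulus at most $1$. The $k$th and $n$th coefficients differ by $\beta/2$, whence $\beta\le4$.

The convolution of $R_*$ with the Fejér kernel of degree $k-1$ equals $1$. By Bernstein's inequality, $R_*\ge\frac12\|R_*\|_\infty$ within distance $1/(2n)$ of a maximum point. Within that distance of the origin, the kernel is at least $k/C$. Hence $\|R_*\|_\infty\le Cx$ and $\|R_*''\|_\infty\le Cn^2x$. Applying (2.4) at $\xi_*$ and using (4.2) and (4.3), we obtain

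$$c^2|W(\xi_*)|\le C/k.\tag{5.1}$$

If $x>3$, then monotonicity in $n$ and (2.2) with $p=\lfloor n/k\rfloor$ give $e^{-ka_*}\ge\cos\frac\pi{p+1}$, so

$$\nu a_*\le C/x.\tag{5.2}$$

Using (3.8) when $x\le3$, we get $\nu a_*e^{2\nu a_*}\le C/(x\varepsilon^2)$ in all cases.

Since $|Q(ia_*)|\ge|Q(0)|$, formula (3.4) implies

$$W(ia_*)\le\frac{\beta e^{\nu a_*}}{|Q(0)|},\qquad|W(\xi_*)|=\frac{\beta\nu}{|Q'(\xi_*)|}.$$

Convexity gives $v'(a_*)\ge v(a_*)/a_*$, and therefore $c\ge x\varepsilon^2|Q(0)|/(C\beta)$. Thus (5.1) yields

$$\varepsilon^4x^2kN\,Q(0)^2\le C\,|Q'(\xi_*)|.\tag{5.3}$$

*Step 2: the two products.* Let $\{u\}$ be the fractional part of $u$, and let $\langle u\rangle$ be $u$ minus the nearest integer. For $0<l<k$ we have $lx\notin\frac12\mathbb Z$.

By (3.1), each multiple of $2\pi/k$ lies between the members of one free pair. Hence

$$|Q(0)|=\prod_{l=0}^{k-1}\prod_\pm\Big|2\sin\frac\pi N\big(lx-\langle lx\rangle\pm\tfrac12\big)\Big|.$$

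The other free points are $\xi_*+t\delta$, where $t$ runs through the residues with $kt\bmod N\in[1,2k-1]$. Hence

$$|Q'(\xi_*)|=2\sin\frac\pi N\prod_{l=1}^{k-1}\prod_{j=1}^2\Big|2\sin\frac\pi N\big(lx-\{lx\}+j\big)\Big|.$$

Each factor with $l\ge1$ has an argument $\pi(lx+d)/N$ with $|d|\le2$ and $1\le lx+d\le N-1$. For such arguments, Taylor's theorem gives

$$\log\frac{\sin(\pi(lx+d)/N)}{\sin(\pi l/k)}=\frac{\pi d}N\cot\frac{\pi l}k+O\big(\min(l,k-l)^{-2}\big).$$

We combine the indices $l$ and $k-l$. We also use $\prod_{l=1}^{k-1}2\sin(\pi l/k)=k$, and $\frac\pi N\cot\frac{\pi l}k=\frac1{xl}+O(\frac1N)$ for $l<k/2$. The result is

$$\log|Q(0)|=-2\log x-\frac4x\sum_{1\le l<k/2}\frac{\langle lx\rangle}l+O(1),$$

$$\log|Q'(\xi_*)|=\log\frac{k^2}N-\frac4x\sum_{1\le l<k/2}\frac{\{lx\}-\frac12}l+O(1).$$

So (5.3) becomes

$$\varepsilon^4k\,e^{4S/x}\le C,\qquad S\equiv\sum_{1\le l<k/2}\frac{g(lx)}l,\qquad g(u)\equiv\{u\}-\tfrac12-2\langle u\rangle.\tag{5.4}$$

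*Step 3: a lower bound on $S$.* On $(0,\frac12)$ we have $g(u)=-u-\frac12\ge-1$, and on $(\frac12,1)$ we have $g\ge\frac12$. Put $\tau=|\langle x\rangle|$ and $p=\lfloor1/(2\tau)\rfloor$, so that $1\le p<k/2$.

The sequence $\{lx\}$ visits the two intervals in alternating runs, and every complete run has length $p$ or $p+1$. The mean of $g(lx)$ over two consecutive complete runs is therefore at least $-\gamma_p$, where

$$\gamma_p=\frac{p+2}{4p+2}\le\frac12.$$

It follows that every sum of $g(lx)+\gamma_p$ over consecutive indices is at least $-Cp$. We use partial summation for $l>p$, and the bound $g(lx)\ge-\frac12-l\tau$ for $l\le p$. This gives

$$S\ge-\tfrac12\log p-\gamma_p\log(k/p)-C.\tag{5.5}$$

In particular, $S\ge-\frac12\log k-C$, and (5.4) gives $\varepsilon^4k^{\varepsilon}\le C$. For $\varepsilon>1/17$, this bounds $k$ by an absolute constant.

If $\varepsilon\le1/17$, then $\tau=x-2\le1/8$. Hence $4\le p\le1/\varepsilon$ and $\gamma_p\le1/3$. Since $4/x<2$, (5.4) and (5.5) give $\varepsilon^5k^{1/3}\le C$. □

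**LEMMA 5.2.** *For fixed odd $k\ge3$, we have $\varrho_{k,n}<\sigma_{k,n}$ for all sufficiently large $n$ prime to $k$.*

*Proof.* Suppose that equality holds along a sequence $n\to\infty$. Then $R_*\ge0$, and $\nu a_*\to0$ by (5.2).

The free pairs converge to the multiples of $2\pi/k$. At every free point we thus have $|Q'(\xi)|\sim k^2\delta$, and $|W(\xi)|\sim|W(\xi_*)|$ by (3.4). In (4.1), $\chi(\xi_y)$ tends to $1/2$ for $y=1-2k$, and to $1$ for the other indices. With $t=\pi|W(\xi_*)|/N$, summation and symmetry give

$$\omega_y/t\to2k-|y|,\qquad|y|<2k.$$

The function $F=R_*/\cos^2\nu\theta$ has poles only at the free points and tends to zero at $\pm i\infty$. By (4.3), its partial fraction expansion is

$$F(\theta)=\sum_{\xi\text{ free}}\left(\frac{\omega(\xi)}{4\nu^2\sin^2\frac{\theta-\xi}2}+\frac{c\,s(\xi)W(\xi)}{2\nu}\cot\frac{\theta-\xi}2\right).$$

Here $sW$ is negative at the left members of the pairs and positive at the right members, as it is at $\mp\delta/2$.

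Put $B=c\nu$. Let $-2k<y<0$ and $\theta=\xi_y+\delta/2+u/\nu$. Locally uniformly for complex $u\ne\pm\pi/2$, we obtain

$$\frac{F(\theta)}t=\frac{2k-|y|}{(u+\pi/2)^2}+\frac{|y|}{(u-\pi/2)^2}+\frac{2B}{u^2-\pi^2/4}+o(1+B).$$

First take $y=-k$ and $u=i\nu a_*\to0$. Since $R_*(ia_*)=0$, it follows that $B\to k$. Now take $y=-1$. Then

$$\frac{F(\theta)}t\to\frac{4ku^2-2(k-1)\pi u}{(u^2-\pi^2/4)^2}.$$

For $k\ge3$ this limit is negative at $u=\pi/4$, contradicting $R_*\ge0$. □

Combining the last three lemmas gives the main result.

**THEOREM 5.3.** *For every $\eta\in(0,1)$ there is $n_0$ with the following property. If $n\ge n_0$, and $k$ is odd and prime to $n$ with $3\le k<n$, then*

$$\varrho_{k,n}=\sigma_{k,n}\qquad\text{if}\quad n-k\le(1-\eta)\Big(\frac{6n}{\log n}\Big)^{2/3},$$

$$\varrho_{k,n}<\sigma_{k,n}\qquad\text{if}\quad n-k\ge(1+\eta)\Big(\frac{6n}{\log n}\Big)^{2/3}.$$

*Proof.* For fixed $n$, we have $\varepsilon=m/(2n-m)$, and $m\varepsilon^2\log^2\varepsilon$ increases with $m$ as long as $\varepsilon<1/e$. If $m=tM_n$ with fixed $t>0$ and $n\to\infty$, then $\varepsilon\sim m/(2n)$ and $\log(1/\varepsilon)\sim\frac13\log n$. Hence

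$$m\varepsilon^2\log^2\varepsilon\to t^3.\tag{5.6}$$

Along any sequence with $n\to\infty$ and $m\le(1-\eta)M_n$, we have $\varepsilon\log(2m)\to0$. The first assertion therefore follows from (5.6) and Lemma 4.4(b).

If the second assertion were false, there would be a sequence of equality cases with $n\to\infty$ and $m\ge(1+\eta)M_n$. Lemma 5.2 forces $k\to\infty$, and then Lemma 5.1 forces $\varepsilon\to0$. Eventually $m<k\le C\varepsilon^{-15}$, so $\varepsilon\log(2m)\to0$. By (5.6), $\liminf m\varepsilon^2\log^2\varepsilon\ge(1+\eta)^3$, which contradicts Lemma 4.4(a). □

For example, for all sufficiently large odd $n$, the radius $\varrho_{n-2,n}$ is the positive root of (3.7). Equivalently, GMRES can then stagnate for $n-2$ steps on $J_\lambda$ if and only if

$$2\cos\Big(\frac\pi{2n-2}\Big)|\lambda|^n+|\lambda|^2\le1.$$

The results on this degree in [1, 11] require $n$ to be even.

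## 6. Further discussion.

Through (2.1), our results apply to an arbitrary pair $(k,n)$ after division by the greatest common divisor. When the bound is exact, a Fejér–Riesz factor of $P_rR_*$, $r=\sigma_{k,n}$, gives an initial residual for which GMRES stagnates for $k$ steps on $J_{-r}$. When it is not exact and $k$ is odd, Lemma 4.1 shows that $R_*$ is still nonnegative on the grid, so the obstruction lies between grid points.

We have not computed $n_0$, and Theorem 5.3 does not decide the cases inside the window $n-k=(1+o(1))M_n$. For even $k$, and for odd $k\ge3$ beyond the threshold, we obtain bounds but no exact formula.

## REFERENCES

[1] V. Faber, A. Greenbaum, and D. E. Marshall, *The polynomial numerical hulls of Jordan blocks and related matrices*, Linear Algebra Appl., 374 (2003), pp. 231–246.

[2] V. Faber, W. Joubert, E. Knill, and T. Manteuffel, *Minimal residual method stronger than polynomial preconditioning*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 707–729.

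[3] D. Gale, *Neighborly and cyclic polytopes*, in Convexity, Proc. Sympos. Pure Math. 7, AMS, Providence, 1963, pp. 225–232.

[4] A. Greenbaum, *Generalizations of the field of values useful in the study of polynomial functions of a matrix*, Linear Algebra Appl., 347 (2002), pp. 233–249.

[5] A. Greenbaum, *Some theoretical results derived from polynomial numerical hulls of Jordan blocks*, Electron. Trans. Numer. Anal., 18 (2004), pp. 81–90.

[6] V. I. Ivanov, *On the Turán and Delsarte problems for periodic positive definite functions*, Math. Notes, 80 (2006), pp. 875–880.

[7] V. I. Ivanov, D. V. Gorbachev, and Yu. D. Rudomazina, *Some extremal problems for periodic functions with conditions on their values and Fourier coefficients*, Trudy Inst. Mat. Mekh. UrO RAN, 11, no. 2 (2005), pp. 92–111.

[8] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

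[9] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[10] I. Schur and G. Szegő, *Über die Abschnitte einer im Einheitskreise beschränkten Potenzreihe*, Sitzungsber. Preuss. Akad. Wiss. Phys.-Math. Kl., (1925), pp. 545–560.

[11] P. Tichý and J. Liesen, *GMRES convergence and the polynomial numerical hull for a Jordan block*, preprint, Technical University of Berlin, 2006.

[12] P. Tichý, J. Liesen, and V. Faber, *On worst-case GMRES, ideal GMRES, and the polynomial numerical hull of a Jordan block*, Electron. Trans. Numer. Anal., 26 (2007), pp. 453–473.
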